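# The Dual Step Window of the Proximal Parallel Descent Method on Structured Variational Inequalities without Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The proximal parallel descent method of Sun and Liu confines its dual step $\tau$ to $(\sqrt2/2,\sqrt2)$, although every $\tau>0$ works on solvable problems. We show that a two-sided restriction becomes necessary when solvability is dropped. Let $v$ be the minimal residual, which certifies unsolvability when it is nonzero. For every $\tau>0$ and every relaxation factor $\gamma\in(0,2)$, the normalized iterates converge to $v$. The residual itself converges to $v$, for all monotone problems and all positive definite penalty and proximal matrices, if and only if $\max\{\tau,1/\tau\}\le 2(1-\gamma)/(\gamma(2-\gamma))$. When $v$ is attained, the normalized iterates have error $O(1/k)$ inside this window. Outside it, their error can be of exact order $k^{-1/2}$. For proximal terms of a prescribed minimal size we find a wider window, which is necessary up to its endpoints. We prove it sufficient for affine problems, and for nonlinear problems with $v\ne0$ and very large proximal terms.

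**Keywords**—structured variational inequalities, parallel splitting, infeasibility detection, minimal displacement vector

## I. Introduction

Let $\mathcal X,\mathcal Y$ be nonempty closed convex subsets of Euclidean spaces, and let $f,g$ be continuous monotone operators on them. Write $u=(x,y)$, $\mathcal U=\mathcal X\times\mathcal Y$, $T(u)=(f(x),g(y))$ and $K=[A\ B]$. In multiplier form, the structured variational inequality asks for $w=(u,\lambda)$ with $u\in\mathcal U$ and

$$(u'-u)^\top\big(T(u)-K^\top\lambda\big)\ge0\quad\forall u'\in\mathcal U,\qquad Ku=b.\tag{1}$$

He [2] and Jiang and Yuan [3] solve (1) by computing a predictor $\tilde w$ from two independent subproblems and then taking a descent step. Sun and Liu [1] add proximal matrices $R,S$ and a dual step $\tau\in(\sqrt2/2,\sqrt2)$. Their step length is computed from the residual $w-\tilde w$ and multiplied by $\gamma\in(0,2)$.

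A lower bound on a dual step is unusual, and for solvable problems neither bound is needed (Remark 2). Is there any property of the method that requires an interval of this shape? We show that detecting unsolvability from the residual is such a property.

For averaged nonexpansive iterations, normalized iterates and successive differences converge to the minimal displacement vector [4], [5]. This underlies infeasibility detection for ADMM and Douglas–Rachford splitting [6], [7] and for the primal-dual hybrid gradient method [8]. See [9] for rates and [10] for graph splitting. That theory does not cover a step length computed from the residual, since such a step need not be nonexpansive. For methods of this type, the closest result we know is that the iterates are unbounded when there is no solution [11].

Our results are as follows.

- The normalized iterates converge to the minimal residual $v$ for all $\tau>0$ and $\gamma\in(0,2)$ (Theorem 1).
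- The residual converges to $v$ for all data and all admissible matrices exactly when
$$\max\{\tau,1/\tau\}\le\tau_\gamma:=\frac{2(1-\gamma)}{\gamma(2-\gamma)}.\tag{2}$$
This includes problems with $v=0$ and no solution. Inconsistent constraints force the lower bound on $\tau$, and unbounded problems force the upper bound (Corollary 1).
- Proximal terms of a prescribed size give a wider window. It is exact up to its endpoints for affine problems, and for nonlinear problems with $v\neq0$ when those terms are very large (Theorems 3 and 4).

Section II gives the method and its basic estimates. Section III proves convergence of the residual, Section IV gives the counterexamples, and Section V concludes.

## II. The Method and its Basic Properties

Let $H,R,S$ be symmetric positive definite, and put

$$N=\operatorname{diag}(A^\top HA+R,\ B^\top HB+S),\qquad G=\operatorname{diag}(N,(\tau H)^{-1}).$$

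Write every vector of the $w$-space as $p=(a_p,\tau Hr_p)$. Norms and inner products are weighted by $N$ for primal vectors, by $H$ for constraint residuals, and by $G$ for full vectors. Thus $\|p\|^2=\|a_p\|^2+\tau\|r_p\|^2$. We omit the subscript when the vector is a residual $d$, and define

$$\varphi(d)=\tfrac12\|a\|^2+\tfrac12\|r+Aa_x\|^2+\tfrac12\|r+Ba_y\|^2,\qquad q(d)=\|a\|^2+\langle r,Ka\rangle+\|r\|^2 .$$

**Proximal Parallel Descent Method** [1], with $\tau>0$ and $\gamma\in(0,2)$.

*Step 1.* Given $w$, find $\tilde u\in\mathcal U$ such that, for all $(x',y')\in\mathcal U$,

$$(x'-\tilde x)^\top\{f(\tilde x)-A^\top[\lambda-H(A\tilde x+By-b)]+R(\tilde x-x)\}\ge0,$$
$$(y'-\tilde y)^\top\{g(\tilde y)-B^\top[\lambda-H(Ax+B\tilde y-b)]+S(\tilde y-y)\}\ge0.$$

Set $\tilde\lambda=\lambda-\tau H(K\tilde u-b)$ and $D(w)=w-\tilde w$.

*Step 2.* With $d^k=D(w^k)$, set

$$w^{k+1}=w^k-t_kd^k,\qquad t_k=\gamma\varphi(d^k)/\|d^k\|^2.$$

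The subproblems are strongly monotone, so $D$ is defined everywhere. For $d=D(w)$ we have $a=u-\tilde u$ and $r=K\tilde u-b$, hence

$$Ku-b=r+Ka.\tag{3}$$

Since $\varphi$ is positive definite, $0<t_-\le t_k\le t_+$ for constants $t_\pm$. If $d^k=0$, take $t_k=t_-$. Put $s_k=\sum_{j<k}t_j$.

**Remark 1.** Display (11) of [1] has an extra factor $G^{-1}$, which is absent from the scheme (26) analyzed there. We use the analyzed scheme, with no stopping test.

For $\rho\ge0$, let $\mathcal P_\rho$ be the class of instances with $R\succeq\rho A^\top HA$ and $S\succeq\rho B^\top HB$. The class $\mathcal P_0$ contains all instances. With

$$\kappa=\frac2{1+\rho},\qquad \theta=\frac{2+\rho}{2+2\rho},$$

every instance in $\mathcal P_\rho$ satisfies

$$\|Ka\|^2\le\kappa\|a\|^2,\qquad \varphi(d)\le\theta\|a\|^2+\langle r,Ka\rangle+\|r\|^2\le q(d).\tag{4}$$

Let $\sigma>0$ be the minimum of $q$ on the unit sphere. Let $t_*=t_*(\rho,\tau)$ be the smallest root of

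$$(2-t)(2-\tau t)=2\max\{1-\rho,0\}.$$

The condition $t_*>1$ reads $\tau<\min\{2,2\rho\}$, which is the range found in [12] for convex programs without a descent step.

Following an idea in [13], we also use a second metric. For $\rho\ne1$ and $\hat\rho=\min\{\rho,1\}$, put

$$\langle p,p'\rangle_*=\langle p,p'\rangle-\hat\rho\langle Ka_p,Ka_{p'}\rangle,\qquad q_*(d)=q(d)-\hat\rho\langle Ka,r+Ka\rangle.$$

This is an inner product because $\hat\rho\kappa<1$.

**Lemma 1.** For any $w,w'$, with $\Delta w=w-w'$ and $\Delta d=D(w)-D(w')$,

$$\langle\Delta d,\Delta w\rangle\ge q(\Delta d),\qquad \langle\Delta d,\Delta w\rangle_*\ge q_*(\Delta d)\ge\tfrac{t_*}2\|\Delta d\|_*^2.\tag{5}$$

Moreover, $2\sigma>t_*(0,\tau)$.

*Proof.* Put $\hat\lambda=\lambda-H(r+Ka)$. Step 1 says that

$$(u'-\tilde u)^\top\big(T(\tilde u)-Na-K^\top\hat\lambda\big)\ge0\quad\forall u'\in\mathcal U.\tag{6}$$

Apply this at $w$ and $w'$ and use monotonicity of $T$. We get

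$$(\Delta u-\Delta a)^\top N\Delta a+\Delta r^\top\big(\Delta\lambda-H\Delta r-HK\Delta a\big)\ge0,$$

which is the first inequality. The second follows from it and (3). Next,

$$2q_*(d)-t\|d\|_*^2=(2-t)(\|a\|^2-\hat\rho\|Ka\|^2)+2(1-\hat\rho)\langle r,Ka\rangle+(2-\tau t)\|r\|^2.\tag{7}$$

Take $t=t_*\le2\min\{1,1/\tau\}$. For $\rho>1$, (7) is clearly nonnegative. For $\rho<1$, use $\|a\|^2-\rho\|Ka\|^2\ge\frac{1-\rho}2\|Ka\|^2$. The resulting form in $(Ka,r)$ has zero discriminant, so it is nonnegative.

Finally, $R,S\succ0$ gives $\|Ka\|^2<2\|a\|^2$ for $a\neq0$. So (7) is positive definite when $\rho=0$ and $t=t_*$. ∎

**Remark 2.** If $w^*$ solves (1), then $D(w^*)=0$, and (4), (5) give

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-(2-\gamma)t_kq(d^k).$$

The usual Fejér argument then proves convergence for every $\tau>0$.

By (5), $D$ is Lipschitz and monotone, hence maximal monotone. Its resolvents are therefore defined everywhere, and the closure of its range is convex [14]. Let $v$ be the least-norm element of that closure, and put $V=\|v\|$. We call $v$ *attained* if it lies in $\operatorname{ran}D$.

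**Lemma 2.** The range of $D$ consists of those $(a,\tau Hr)$ for which (1) is solvable after $T$ is replaced by $T-Na$ and $b$ by $b+r$. Moreover $Ka_v=0$. For $d\in\operatorname{ran}D$, and in either norm,

$$\langle v,d-v\rangle\ge0,\qquad \|d-v\|^2\le\|d\|^2-V^2.\tag{8}$$

*Proof.* By (6), $(\tilde u,\hat\lambda)$ solves the perturbed problem. Conversely, any solution $(\tilde u,\hat\lambda)$ arises in this way from $u=\tilde u+a$ and $\lambda=\hat\lambda+H(Ku-b)$.

Adding $N^{-1}K^\top\mu$ to $a$ only shifts the multiplier. So $v$ is orthogonal to every $(N^{-1}K^\top\mu,0)$, which means $Ka_v=0$. Hence $\langle v,\cdot\rangle_*=\langle v,\cdot\rangle$, and (8) is the projection inequality. ∎

Thus $v\ne0$ exactly when (1) is unsolvable under all sufficiently small perturbations of this kind. Write $\delta^k=d^k-v$. Below, $c$ and $C$ denote positive constants independent of the iteration index.

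**Theorem 1.** For all $\tau>0$ and $\gamma\in(0,2)$,

$$\frac{w^0-w^k}{s_k}\to v,\qquad \sum_{k<n}\|d^k\|^2=O(n).$$

If $v$ is attained, the error in the first limit is $O(k^{-1/2})$. If $v=0$, the sum is $o(n)$.

*Proof.* Fix $z^0$ and define $z^{k+1}=z^k-t_kh^k$ with $h^k=D(z^{k+1})$. We first recall why $h^k\to v$ (cf. [15]). Monotonicity gives $\|h^k\|\le\|D(z^k)\|$, so these norms do not increase. For two such sequences,

$$\|\Delta z^{k+1}\|^2+t_k^2\|\Delta h^k\|^2\le\|\Delta z^k\|^2.$$

So $\lim\|h^k\|$ is independent of $z^0$, and therefore equals $V$. By (8), $h^k\to v$. If $D(z^0)=v$, then $h^k=v$ for all $k$, and $z^k=z^0-s_kv$.

Put $\xi^k=w^k-z^k$. Applying (5) to $w^k$ and $z^{k+1}$ gives

$$\|\xi^{k+1}\|^2\le\|\xi^k\|^2-2t_kq(d^k-h^k)+t_k^2\big(\|d^k\|^2-\|h^k\|^2\big).\tag{9}$$

We have $t_k\|d^k\|^2\le\gamma q(d^k)$. Since $\gamma<2$, we also have $\gamma q(d)-2q(d-h)\le-c\|d\|^2+C\|h\|^2$. Therefore

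$$\|\xi^n\|^2+c\sum_{k<n}\|d^k\|^2\le\|\xi^0\|^2+C\sum_{k<n}\|h^k\|^2 .$$

All the assertions follow, because $(z^0-z^n)/s_n$ is a weighted mean of the $h^k$. ∎

**Remark 3.** If $\mathcal U$ is bounded, then $u^k=\tilde u^k+a^k=O(\sqrt k)$, so $a_v=0$. Whenever $a_v=0$, (8) shows that $r_v$ is the least-norm point of the closure of $K\mathcal U-b$, since every point of $\mathcal U$ is a predictor. Thus $r_v$ is then the least constraint violation. The case $r_v=0\ne a_v$ is typified by an unbounded linear program.

**Lemma 3.** Let $(|\cdot|,q',\sigma')$ be either $(\|\cdot\|,q,\sigma)$ or $(\|\cdot\|_*,q_*,t_*/2)$. Put $E_k=2q'(\delta^k)-t_k|\delta^k|^2$. Then

$$\sum_{k<n}\langle v,\delta^k\rangle=o(n),\qquad\sum_{k<n}t_kE_k\le o(n).\tag{10}$$

If $v\neq0$, $\bar t:=\gamma\varphi(v)/V^2<2\sigma'$ and $\liminf\|\delta^k\|=0$, then $d^k\to v$.

*Proof.* By Theorem 1, $\sum_{k<n}t_k\langle v,\delta^k\rangle=\langle v,w^0-w^n-s_nv\rangle=o(n)$, and the terms are nonnegative. This gives the first estimate.

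Inequality (9) holds in either metric. Replacing $h^k$ by $v$ changes its right side by at most $C\|h^k-v\|(1+\|d^k\|)$. By Cauchy–Schwarz and Theorem 1, these changes sum to $o(n)$. Since $|d^k|^2-V^2=|\delta^k|^2+2\langle v,\delta^k\rangle$, the second estimate follows.

Applying (5) to consecutive iterates gives

$$|d^{k+1}|^2-|d^k|^2\le(1-2\sigma'/t_k)\,|d^{k+1}-d^k|^2.\tag{11}$$

For small $\varepsilon$, (8) shows that $|d^k|\le V+\varepsilon$ forces $d^k$ so close to $v$ that $t_k<2\sigma'$. Then $|d^{k+1}|\le|d^k|$, so the inequality persists. Hence $|d^k|\to V$, and $d^k\to v$. ∎

The step $t_k$ may exceed the threshold $2\sigma$ in (11). The next lemma shows that such steps are harmless when the step at a reference vector is below that threshold.

**Lemma 4.** Let $t_0>\gamma\sigma$ and $\omega\ge0$. Suppose $\gamma q(h)\le t_0\|h\|^2+\omega$ and $t\|h+p\|^2\le\gamma q(h+p)$. Then

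$$2q(p)-t\|p\|^2\ge(2\sigma-t_0)\|p\|^2-(t-t_0)_+\Big(\frac{\omega}{t_0-\gamma\sigma}-2\langle h,p\rangle\Big).$$

*Proof.* This is clear for $t\le t_0$, so let $t>t_0$. The form $Q=q-\sigma\|\cdot\|^2$ is positive semidefinite. Use

$$Q(h+p)\le \frac{Q(h)}\alpha+\frac{Q(p)}{1-\alpha},\qquad \alpha=\frac{t_0-\gamma\sigma}{t-\gamma\sigma}.$$

This gives

$$\|h+p\|^2\le\frac{\gamma Q(h+p)}{t-\gamma\sigma}\le\|h\|^2+\frac{\omega}{t_0-\gamma\sigma}+\frac{\gamma Q(p)}{t-t_0}.$$

Cancel $\|h\|^2$, multiply by $t-t_0$, and use $\gamma Q(p)\le2Q(p)$. ∎

## III. Global Convergence of the Residual

**Theorem 2.** Suppose that one of the following holds:

(a) $v\ne0$ and $\gamma q(v)<2\sigma V^2$;

(b) $\gamma\max\{1,1/\tau\}<2\sigma$.

Then $d^k\to v$. If moreover $D(z)=v$, then $\|w^k+s_kv-z\|$ is nonincreasing, and

$$\Big\|\frac{w^0-w^k}{s_k}-v\Big\|\le\frac{2\|w^0-z\|}{s_k}.$$

*Proof.* Since $Ka_v=0$, we have $q(v)\le\max\{1,1/\tau\}V^2$. So in both cases there is $t_0\in(\gamma\sigma,2\sigma)$ with $\gamma q(v)\le t_0V^2$. Lemma 4 and (8) give

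$$2q(\delta^k)-t_k\|\delta^k\|^2\ge(2\sigma-t_0)\|\delta^k\|^2.\tag{12}$$

If $D(z)=v$, then $D(z-s_kv)=v$ by the proof of Theorem 1. Applying (5) to $w^k$ and $z-s_kv$, together with (12), proves the assertions about $z$. If $v\ne0$, then (10) and (12) give $\liminf\|\delta^k\|=0$, and Lemma 3 gives $d^k\to v$.

It remains to treat $v=0$ under (b). Here a small residual need not give a short step, so we use a moving average of past residuals as the reference vector. By Theorem 1, it suffices to show that $\|d^k\|$ converges.

*The averages.* Take $t_0$ with $\gamma\max\{1,1/\tau\}<t_0<2\sigma$, and let $0<\varepsilon\le1/(3t_+)$. Let $\pi_0$ be the unit mass at $w^0$. Let $\pi_{k+1}$ be $(1-\varepsilon t_k)\pi_k$ plus mass $\varepsilon t_k$ at $w^k$. Denote the $\pi_k$-means of $w$ and $D(w)$ by $\bar w^k$ and $\bar d^k$, and put

$$p^k=d^k-\bar d^k,\qquad o^k=\varepsilon(\bar w^k-w^k)-\bar d^k.$$

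Then $\bar d^{k+1}=\bar d^k+\varepsilon t_kp^k$ and $o^{k+1}=(1-\varepsilon t_k)o^k$. In particular, $o^k$ decays geometrically.

Let $\Gamma(w,w')=\langle\Delta d,\Delta w\rangle-q(\Delta d)\ge0$ be the slack in (5), and set

$$I_k=\int\Gamma(w^k,\cdot)\,d\pi_k,\qquad J_k=\tfrac12\iint\Gamma\,d\pi_k\,d\pi_k.$$

Since $\Gamma$ is a quadratic form in $(\Delta w,\Delta d)$, we have $I_k-J_k=\langle p^k,w^k-\bar w^k\rangle-q(p^k)$. Dropping the index $k$, we obtain

$$\langle p,\bar d\rangle=-\varepsilon\big(I-J+q(p)\big)-\langle p,o\rangle,\qquad J_{k+1}=(1-\varepsilon t)^2J+\varepsilon t(1-\varepsilon t)I.\tag{13}$$

*The potential.* For $W_k=\|\bar d^k\|^2+\frac32\varepsilon J_k$, these identities give

$$W_{k+1}-W_k\le-\varepsilon^2t\Big[2q(p)-t\|p\|^2+\tfrac12(I+J)\Big]+2\varepsilon t\|p\|\|o\|.\tag{14}$$

Averaging (3) gives $Ka_{\bar d}=-\varepsilon(r_p+Ka_p)-Ka_o$. By Young's inequality,

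$$\gamma q(\bar d)\le t_0\|\bar d\|^2+C(\varepsilon^2\|p\|^2+\|o\|^2).$$

Lemma 4 with $h=\bar d$, together with (13), now yields

$$2q(p)-t\|p\|^2\ge(2\sigma-t_0)\|p\|^2-C\big[\varepsilon(I+J+\|p\|^2)+\|o\|^2+\|p\|\|o\|\big],$$

where $C$ is independent of $\varepsilon$. Fix $\varepsilon$ small. Then (14) becomes

$$W_{k+1}-W_k\le-c(\|p^k\|^2+J_k)+C\|o^k\|^2.$$

So $W_k$ converges, $p^k\to0$ and $J_k\to0$. Hence $\|d^k\|$ converges. ∎

**Corollary 1.** The residual converges to $v$ for every instance and every starting point if and only if (2) holds. Among instances with $v\ne0$:

- for those with $a_v=0$, the exact condition is $1/\tau\le\tau_\gamma$;
- for those with $r_v=0$, the exact condition is $\tau\le\tau_\gamma$.

*Proof.* The inequality $\gamma\le t_*(0,\tau)$ is equivalent to $(2-\gamma)(2-\gamma\tau)\ge2$, that is, to $\tau\le\tau_\gamma$. Likewise $\gamma/\tau\le t_*(0,\tau)$ is equivalent to $1/\tau\le\tau_\gamma$. In the two special cases, $q(v)/V^2$ equals $1/\tau$ and $1$ respectively. Sufficiency follows from Theorem 2 and $2\sigma>t_*(0,\tau)$. Necessity is Theorem 4 below with $\rho=0$. ∎

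The window (2) is nonempty exactly when $\gamma\le2-\sqrt2$. It is the closure of the interval of [1] when $\gamma=(1+\sqrt2-\sqrt3)/\sqrt2\approx0.482$.

For prescribed proximal terms, Theorem 2 does not reach the full window, which is

$$\gamma\max\{\theta,1/\tau\}<t_*(\rho,\tau).\tag{15}$$

For $\rho\ge1$, this reads $\gamma/2<\tau<2/(\gamma\theta)$.

**Theorem 3.** Let the instance lie in $\mathcal P_\rho$, and suppose (15) holds. Then $d^k\to v$ in each of the following cases:

(a) $\mathcal X,\mathcal Y$ are affine subspaces and $f,g$ are affine;

(b) $v\ne0$ and $\rho\ge3200/(2-\gamma)^2$.

*Proof.* When $v\ne0$, (4) and $Ka_v=0$ give $\bar t<t_*$.

**(a)** Decreasing $\rho$ slightly if necessary, we may assume $\rho\ne1$. The map $D$ is affine, with monotone linear part $M$, so $v$ is attained. If $v=0$, apply Remark 2.

Let $v\ne0$. Monotonicity gives $\ker M=(\operatorname{ran}M)^\perp$, and this space contains $v$. Thus $\delta^k\in\operatorname{ran}M$ and $\delta^{k+1}=(I-t_kM)\delta^k$. Every eigenvalue $\mu$ of $M$ on $\operatorname{ran}M$ is nonzero, and (5) gives $2\operatorname{Re}\mu\ge t_*|\mu|^2$.

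Write $\varphi(\cdot,\cdot)$ for the bilinear form of $\varphi$. The step rule and $\varphi\le q$ imply

$$t_k(t_k-\bar t)V^2\le2\gamma t_k\varphi(v,\delta^k)+t_k\big(2q(\delta^k)-t_k\|\delta^k\|^2\big).$$

By Theorem 1 and (10), it follows that $\sum_{k<n}t_k(t_k-\bar t)\le o(n)$.

For complex $\zeta$, we have $|1-t\zeta|^2\le\exp(t^2|\zeta|^2-2t\operatorname{Re}\zeta)$. At $\zeta=\mu$, the exponents sum to at most

$$|\mu|^2\sum_{k<n}t_k(t_k-t_*)\le-cn$$

for large $n$. Hence $\prod_{k<n}(1-t_k\zeta)\to0$ uniformly on a small disc around each $\mu$. Cauchy's formula gives $\delta^k\to0$.

**(b)** Put $\eta=2-\gamma$, so that $\sqrt\kappa\le\eta/40\le0.05$. We use the second metric, in which

$$E_k=(2-t_k)(\|a_\delta\|^2-\|Ka_\delta\|^2)+(2-\tau t_k)\|r_\delta\|^2,\qquad Ka_\delta=Ka.$$

By Lemma 3, it suffices to prove $\liminf\|\delta^k\|=0$. From (4) and $\gamma<2\min\{1,\tau\}$,

$$t_k\le\gamma\max\{1,1/\tau\}+\sqrt\kappa.\tag{16}$$

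*Case 1: $\tau\ge1$.* By (16), $2-t_k\ge\eta/2$. Choose $t_1\in[\gamma\theta,2/\tau)$ with $\tau t_1\ge\gamma+\eta/2$. Then

$$(t_k-t_1)\|d\|^2\le\gamma\langle r,Ka\rangle-\tfrac\eta2\|r\|^2\le\tfrac2\eta\|Ka\|^2.$$

By (8), $\tau\|r_\delta\|^2\le\|d\|^2$. Therefore

$$E_k\ge\Big(\frac\eta2(1-\kappa)-\frac{2\kappa}\eta\Big)\|a_\delta\|^2+(2-\tau t_1)\|r_\delta\|^2\ge c\|\delta^k\|^2,$$

and (10) finishes this case.

*Case 2: $1-\eta/4\le\tau<1$.* Here (16) gives $t_k\le2-\eta/2+\sqrt\kappa$. Again $E_k\ge c\|\delta^k\|^2$.

*Case 3: $\tau<1-\eta/4$.* Now $t_k\le2.05$, and $E_k$ may be negative. We show that its negative values are compensated over time. Put

$$\beta_k=t_k(t_k-2),\qquad \chi_k=(\|d^k\|_*^2-V^2)^{1/2},\qquad X_k=\tfrac\gamma2\big(\|Ku^k-b\|^2-\|r_v\|^2\big).$$

Let $m(\chi)=\chi^2/(V^2+\chi^2)$ and $m_k=m(\chi_k)$. The step rule gives

$$\beta_k\|d\|^2\le\gamma t_k\langle r,Ka\rangle-t_k(2-\gamma\theta)\|a\|^2-t_k(2\tau-\gamma)\|r\|^2.\tag{17}$$

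By (3), $Ku^{k+1}-b=r+(1-t_k)Ka$, so

$$\gamma t_k\langle r,Ka\rangle=X_k-X_{k+1}+\tfrac\gamma2\beta_k\|Ka\|^2.$$

Insert this in (17) and subtract $\beta_k\|Ka\|^2$. Use $-\beta_k\le2t_k$, $\;2-\gamma\theta-\eta\kappa\ge0.99$ and $2\tau>\gamma$. After multiplying by $m_k$, we obtain

$$\beta_k\chi_k^2\le m_k(X_k-X_{k+1})-0.9\,t_km_k\|a\|^2-c\,t_k\chi_k^2.\tag{18}$$

We next sum the first term by parts. We have $Ku^k-b=r_v+r_\delta+Ka_\delta$ and $\sqrt\tau\,\|r_\delta+Ka_\delta\|\le\chi_k/\sqrt{1-\kappa}$. Hence

$$|X_k|\le\psi(\chi_k),\qquad \psi(\chi):=\frac{2V\chi+\chi^2}{1-\kappa}.$$

Define $L_k=m_kX_k+\int_0^{\chi_k}\psi\,dm$, so that $L_k\ge-V^2$. Then

$$m_k(X_k-X_{k+1})=L_k-L_{k+1}+Y_k,\qquad Y_k=X_{k+1}(m_{k+1}-m_k)+\int_{\chi_k}^{\chi_{k+1}}\psi\,dm.$$

If $\chi_{k+1}\le\chi_k$, then $Y_k\le0$, because $\psi$ is increasing.

Suppose $\chi_{k+1}>\chi_k$. Then (11) forces $t_k>2$. Combining (11) with $\|d^{k+1}-d^k\|_*\le\chi_k+\chi_{k+1}$ gives $\chi_{k+1}\le(t_k-1)\chi_k$. Therefore

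$$Y_k\le2\psi(\chi_{k+1})\frac{V^2\beta_km_k}{V^2+\chi_{k+1}^2}\le4.5\,\beta_kVm_k\chi_k\le9t_k\sqrt\kappa\;m_k\|a\|\chi_k.$$

The second inequality uses $(2+s)/(1+s^2)\le2.12$. The third uses $\beta_kV\le\beta_k\|d\|\le2t_k\sqrt\kappa\,\|a\|$, which follows from (17).

Also,

$$\chi_k^2\le\|a\|^2+\tau(\|r\|^2-\|r_v\|^2)\le\|a\|^2+2\|d\|_*\|r_\delta\|.$$

Multiplying by $m_k$ and solving the quadratic inequality gives $\sqrt{m_k}\,\chi_k\le\sqrt{m_k}\,\|a\|+2\|r_\delta\|$. Young's inequality now yields

$$Y_k\le t_k\Big[\Big(9\sqrt\kappa+\frac{162\kappa}{\eta}\Big)m_k\|a\|^2+\frac\eta2\|r_\delta\|^2\Big]\le t_k\big[0.9\,m_k\|a\|^2+2(1-\tau)\|r_\delta\|^2\big].$$

The last bound therefore holds for every $k$. Substituting it in (18),

$$c\,t_k\chi_k^2\le L_k-L_{k+1}+2(1-\tau)t_k\|r_\delta\|^2-\beta_k\chi_k^2=L_k-L_{k+1}+t_kE_k-2\beta_k\langle v,\delta^k\rangle.$$

By (10), $\sum_{k<n}\chi_k^2=o(n)$. Hence $\liminf\|\delta^k\|=0$. ∎

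## IV. Counterexamples

The examples couple a drifting block to an oscillating block through the common step $t_k$. The eigenvalue computation is of the kind used for constant steps in [16].

**Theorem 4.** Let $\rho\ge0$. Put $\bar t=\gamma/\tau$ (case I) or $\bar t=\gamma\theta$ (case II), and suppose $\bar t>t_*(\rho,\tau)$. Each of the following occurs in $\mathcal P_\rho$ from a suitable starting point. In both, $v\neq0$ is attained, with $a_v=0$ in case I and $r_v=0$ in case II.

(a) The residual does not converge, and $\|(w^0-w^k)/s_k-v\|\ge c\,k^{-1/2}$ for all large $k$. In case I, $u^k$ is unbounded.

(b) If $\rho\le1$, the problem is a linear program and the residual has period two. In case I, $\mathcal U$ is bounded.

*Proof.* Increasing $\rho$ slightly if necessary, we may assume $\rho>0$, and also $\rho\ne1$ in part (a). We take the direct sum of the following two blocks, each with $A=B=H=I$ and $R=S=\rho I$.

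*The drifting block* has scalar variables and starts at $0$.

- In case I, take $\mathcal X=\mathcal Y=\{0\}$, $f=g=0$ and $b=1$. The residual is $(0,0,-\tau)$ at every iteration.
- In case II, take $\mathcal X=\mathcal Y=\mathbb R$, $f=1$, $g=-1$ and $b=0$. The residual is $(1,-1,0)/(1+\rho)$ at every iteration.

These residuals have minimal norm, since $r=-1$ at every point in case I, and $a_x-a_y=2/(1+\rho)$ at every point in case II. The other block will be solvable. So these residuals, padded with zeros, are $v$, and $\gamma\varphi(v)/V^2=\bar t$.

*The oscillating block* has $x,y,\lambda\in\mathbb C\cong\mathbb R^2$, with $f(x)=\omega x$, $g(y)=\omega y$, $b=0$ and $\operatorname{Re}\omega\ge0$. Suppose $z=1/\mu$ solves

$$\omega(z-1)=2\tau z^2-2(1+\tau)z+1+\rho.\tag{19}$$

Put $e=(1,1,2\tau(1-\mu)/\mu)$. Substitution in Step 1 shows that the point $\zeta e$ has $\tilde x=\tilde y=(1-\mu)\zeta$ and residual $\mu\zeta e$. Starting from $\zeta_0e$, the iterates are $\zeta_ke$, with

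$$\zeta_{k+1}=(1-t_k\mu)\zeta_k.$$

**(b)** Take $\omega=0$ and real variables. For $\rho\le1$, $z=t_*/2$ solves (19). The step is a continuous even function $t(\zeta)$, and $t(0)=\bar t>2/\mu$. By (5), $q(e)\le\|e\|^2/\mu$. So the limit of $t(\zeta)$ at infinity is at most $\gamma/\mu<2/\mu$.

Choose $\zeta_0\ne0$ with $t(\zeta_0)=2/\mu$. Then $\zeta_k=(-1)^k\zeta_0$. Restricting $x$ and $y$ in this block to a large interval does not change the orbit.

**(a)** We first choose a nonreal $\omega$, with $\nu:=\operatorname{Re}\omega>0$, for which (19) has a root with $2\operatorname{Re}z<\bar t$.

- If $\rho<1$, take $\omega$ near $0$.
- If $\rho>1$, let $\nu\to0$ and $\operatorname{Im}\omega\to\infty$. One root tends to $1$. The sum of the roots has real part tending to $1+1/\tau$, so the other root has real part tending to $1/\tau$. Since $t_*=2\min\{1,1/\tau\}$, one of them works.

As $\rho\ne1$, $z=1$ is not a root, so (19) shows that $\mu$ is nonreal. Consequently,

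$$|1-\bar t\mu|>1,\qquad |1-t\mu|\ge|\operatorname{Im}\mu|/|\mu|>0\quad\text{for all real }t.$$

Append to the oscillating $x$ a coordinate $p\in[1,\infty)$, with a zero column in $A$, proximal weight $1$ and $p^0=1$. Set

$$f(x,p)=\big(\omega x,\ -\nu|x|^2/p\big).$$

The quadratic form of its Jacobian in the direction $(\dot x,\dot p)$ is $\nu|\dot x-\dot p\,x/p|^2\ge0$, so $f$ is monotone. The block remains solvable at $x=y=\lambda=0$, and the recursion for $\zeta_k$ is unchanged. With $j_k=\tilde p^k-p^k\ge0$,

$$j_k(p^k+j_k)=\nu|1-\mu|^2|\zeta_k|^2,\qquad p^{k+1}=p^k+t_kj_k.\tag{20}$$

Take $\zeta_0\ne0$. If $|\zeta_k|\le\varepsilon$ with $\varepsilon$ small, then $d^k$ is close to $v$, so $|\zeta_{k+1}|\ge(1+c)|\zeta_k|$. At every other step, $|\zeta_k|$ shrinks by at most a fixed factor. Theorem 1 gives $|\zeta_n|=O(\sqrt n)$. Taking logarithms, we see that $|\zeta_k|>\varepsilon$ for at least $cn$ indices $k<n$, for all large $n$. So $d^k\not\to v$, and Theorem 1 excludes any other limit.

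At each such index, (20) gives

$$p^kj_k\ge\min\{1,\ \nu|1-\mu|^2\varepsilon^2/2\}.$$

Since $(p^{k+1})^2\ge(p^k)^2+2t_kp^kj_k$, we obtain $p^n\ge c\sqrt n$. The $p$-component of $v$ is zero, so the lower bound follows. ∎

**Remark 4.** The experiments in [1] use $A=B=H=R=S=I$, $\gamma=1.98$ and $\tau=1.414$. There $\rho=1$, and $\gamma\theta=1.485>2/\tau=t_*$. With these parameters the residual cycles on an unbounded linear program. The solvable test problem of [1] is not affected.

## V. Conclusion

The dual step of the proximal parallel descent method needs no restriction on solvable problems. For the residual to converge on all problems, it must lie in the window (2). When $v$ is attained, the same window separates a guaranteed $O(1/k)$ error of the normalized iterates from a worst-case error of order $k^{-1/2}$.

For $\rho>0$, we have not settled the endpoints of (15). Nor have we proved (15) sufficient for nonlinear problems outside Theorem 3(b), whose constant is not optimized. In those cases, Theorem 2 and (4) give the sufficient condition $(2-\gamma)(2-\gamma\max\{\tau,1/\tau\})>2/(1+\rho)$.
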